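# Intervention as Broadcasting: Antennas, Rounds and Power Budgets in Power Control Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** An intervention device can hold selfish users at target powers $p_i^\star$, below their maximum powers $P_i$, by threatening to jam them. We ask what the device gains from having $M$ transmit antennas. It knows the channels, observes individual powers, and uses a continuous rule that does not reward transmitting below the target.

We first consider regular (monotone and submodular) rules, which include the $K$th-order rules of Xiao, Park and van der Schaar. The least budget that makes the target the unique Nash equilibrium is the power needed to communicate at rates $\log(P_i/p_i^\star)$ over a Gaussian broadcast channel from the device to the users, up to a factor of at most $\max_i P_i/p_i^\star$. The identity is exact when the restrained users do not interfere with one another.

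We then drop regularity and require that only the target survive $L$ rounds of elimination of strictly dominated powers. For channels in general position and $N\ge M$ users that each back off by a factor $r\to\infty$, the minimum budget is of order $r^{N-L(M-1)}$ for $L\le N/M$. For every $L$ we determine the exponent to within $2M+4\sqrt N$. The lower bound comes from the divergence theorem on the cone of positive semidefinite matrices.

## I. Introduction

A wireless user that cares only about its own signal-to-interference-and-noise ratio (SINR) transmits at full power, whatever the cost to its neighbors. Intervention schemes correct this by adding a device that jams when the users misbehave. Park and van der Schaar [2] characterized the profiles that such a device can sustain as a Nash equilibrium (NE) in an abstract game, and [3] extended the framework to repeated games.

For power control, Xiao, Park and van der Schaar [1] also asked that the target be the *unique* NE. Their first-order rules achieve this with a power budget that is exponential in the number of users when each backs off by a fixed factor. Their rules for fast convergence exist only if $\sum_i(1-p_i^\star/P_i)<1$. Both limitations have the same cause: jamming provoked by one user also reaches the others, and a user that is already jammed is harder to deter.

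Related ideas appear in economics. Securing compliance from one agent at a time is the divide-and-conquer method of Segal [4] and Winter [5]. Abreu and Matsushima [6] unravel misbehavior through many small stages. With individually addressed payments, an equilibrium can be made dominant at no cost on the equilibrium path [7]. These models give the designer a separate instrument for each agent, whereas the device in [1] has one instrument for everybody. An antenna array lies in between, since it can aim its punishment but can generically spare only $M-1$ users at a time. Multi-antenna jammers have been optimized to reduce rates [8]. To our knowledge, their budget for unique implementation has not been studied.

In this paper we determine how the budget depends on the number of antennas, for continuous rules that do not reward transmitting below the target. There are two main results.

First, for monotone submodular rules, deterrence is a communication problem. The threat against a user acts as its signal, and the threats against the others act as interference. The budget for a unique NE is given by the capacity region of the Gaussian broadcast channel, up to a factor that accounts for the users' mutual interference. The two budget formulas of [1] mentioned above turn out to be the single-antenna powers for superposition coding and for linear precoding. This part combines monotone best responses [9], uplink–downlink duality [10], [11] and rate splitting [13].

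Second, without monotonicity or submodularity, we find a trade-off among antennas, power, and rounds of elimination of dominated powers. For channels in general position and a large common back-off factor, each of the first $\lfloor N/M\rfloor$ rounds lowers the exponent of the budget by exactly $M-1$. Thus extra antennas *subtract* from the exponent when compliance must be a dominant strategy, while they *divide* it when the users can reason through $N/M$ rounds.

Section II gives the model, and Section III the classes of rules and the design criteria. Sections IV and V contain the two main results. Section VI discusses implementation, and Section VII concludes. The proofs are in the appendices. Table I lists the main notation.

**Table I. Main notation.**

| Symbol | Description |
|---|---|
| $N$, $M$, $L$ | Numbers of users, antennas and rounds |
| $u_i$ | Direction of the channel from the device to receiver $i$ |
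| $Q[i]$ | $u_i^HQu_i$ |
| $b_i(\mathbf p)$ | Normalized interference and noise of user $i$ |
| $r_i$, $R_i$ | Back-off factor $P_i/p_i^\star$ and its natural logarithm |
| $PB^{\rm reg}$ | Minimum budget for a unique NE with regular rules |
| $PB^{(L)}$ | Minimum budget for enforcement in $L$ rounds |

## II. Model of Power Control With Multi-Antenna Intervention

Each user $i\in\mathcal N=\{1,\dots,N\}$ chooses a power $p_i\in[0,P_i]$. The gain from transmitter $j$ to receiver $i$ is $h_{ij}\ge0$, with $h_{ii}>0$, and the noise power at receiver $i$ is $n_i>0$.

The device has $M\le N$ transmit antennas. Its channel to receiver $i$ is $\sqrt{h_{i0}}\,u_i$, where $h_{i0}>0$ and $u_i\in\mathbb C^M$ is a unit vector. It observes $\mathbf p$ and sends noise with covariance $Q\succeq0$, using power $\operatorname{tr}Q$. For a Hermitian matrix $Q$, write $Q[i]=u_i^HQu_i$. User $i$ maximizes its SINR

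$$
\gamma_i=\frac{h_{ii}}{h_{i0}}\cdot\frac{p_i}{Q[i]+b_i(\mathbf p)},\qquad b_i(\mathbf p)=\frac{\sum_{j\ne i}h_{ij}p_j+n_i}{h_{i0}}.
$$

For $M=1$ this is the model of [1].

The target $\mathbf p^\star$ satisfies $0<p_i^\star<P_i$. Any further users whose target is their maximum power need no incentive, so we hold them at that power and count their interference as noise. Let $\mathbf P=(P_1,\dots,P_N)$ and $\mathcal B=\prod_i[p_i^\star,P_i]$, and put

$$
r_i=P_i/p_i^\star,\quad R_i=\log r_i,\quad R_\Sigma=\sum_iR_i,\quad R_{\max}=\max_iR_i,
$$

$$
\underline b=\min_ib_i(\mathbf p^\star),\qquad \bar b=\max_ib_i(\mathbf P).
$$

The channels are *in general position* if any $M$ of the $u_i$ are linearly independent, that is, if

$$
\sigma\triangleq\min_{|J|=M}\lambda_{\min}\Big(\frac1M\sum_{j\in J}u_ju_j^H\Big)>0 .
$$

Note that $\sigma\le1/M$. We assume general position only where stated.

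## III. Design of Intervention Rules

### A. Classes of Intervention Rules

**Definition 1.** An *admissible rule* is a continuous map $F$ from power profiles to positive semidefinite $M\times M$ matrices such that $F(\mathbf p^\star)=0$ and $F(p_i,\mathbf p_{-i})\succeq F(p_i^\star,\mathbf p_{-i})$ whenever $p_i<p_i^\star$. Its *budget* is $\max_{\mathbf p}\operatorname{tr}F(\mathbf p)$.

Under an admissible rule, every power below $p_i^\star$ is strictly dominated by $p_i^\star$.

**Definition 2.** An admissible rule is *regular* if, on $\mathcal B$, every increment $F(x',\mathbf p_{-i})-F(x,\mathbf p_{-i})$ with $x\le x'$ is positive semidefinite and is nonincreasing in $\mathbf p_{-i}$ in the semidefinite order.

Thus more excess power never brings less jamming, and the extra jamming that one user provokes does not grow with the others' excess. The $K$th-order rules of [1],

$$
f(\mathbf p)=\min\Big\{P_0,\ \sum_i\sum_{k=1}^K\alpha_{i,k}|p_i-p_i^\star|^k\Big\},\qquad\alpha_{i,k}\ge0,
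$$

are regular for every $K$. Indeed, on $\mathcal B$ each is a nondecreasing concave function of a sum of nondecreasing terms.

### B. Design Criteria

As in [1], a rule *strongly sustains* the target if $\mathbf p^\star$ is the unique pure NE of the game with $Q=F(\mathbf p)$. Let $PB^{\rm reg}$ be the infimum of the budgets of regular rules that do so.

Our second criterion counts steps of reasoning. Let $X_i^0=[0,P_i]$. Let $X_i^\ell$ consist of the powers $x\in[0,P_i]$ such that no $x'\in[0,P_i]$ gives a strictly higher SINR against every profile in $X_{-i}^{\ell-1}$. Write $X^\ell=\prod_iX_i^\ell$.

**Definition 3.** A rule *enforces the target in $L$ rounds* if $X^L=\{\mathbf p^\star\}$. Let $PB^{(L)}$ be the infimum of the budgets of admissible rules that do so.

The following facts are standard (cf. [15]).

**Lemma 1.** *Under an admissible rule, the sets $X^\ell$ are nonempty, compact and nested. Every power outside $X_i^\ell$ is strictly dominated against $X_{-i}^{\ell-1}$ by a member of $X_i^\ell$.*

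*Proof:* See Appendix A. ∎

Best responses to profiles in $X^{\ell-1}$ lie in $X^\ell$. Hence enforcement in $L$ rounds implies strong sustainment, and simultaneous best-response updates reach the target from any start within $L$ steps. The case $L=1$ means that compliance is a strictly dominant strategy.

## IV. Analysis of Regular Intervention Rules

### A. Strong Sustainment

A *ladder* is a sequence $\mathbf p^\star=\mathbf p^0\le\mathbf p^1\le\dots\le\mathbf p^T=\mathbf P$ in which step $k$ multiplies the power of one user $i_k$ by $1+\beta_k>1$. Starting from $D_T=I$, define

$$
y_k=\frac{\beta_k}{D_k^{-1}[i_k]},\qquad D_{k-1}=D_k+y_ku_{i_k}u_{i_k}^H\qquad(k=T,\dots,1).\tag{1}
$$

The *cost* of the ladder is $\sum_ky_k\,b_{i_k}(\mathbf p^k)$.

**Theorem 1.** *$PB^{\rm reg}$ is the infimum of the costs of all ladders. Any budget above the cost of a $T$-step ladder suffices for a piecewise-linear regular rule that enforces the target in $T$ rounds.*

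*Proof:* See Appendix B. ∎

For $M=1$, take the ladder that raises users $N,N-1,\dots,1$ in one step each. Its cost is

$$
\sum_i\Big(\prod_{j<i}r_j\Big)(r_i-1)\,\frac{\sum_{j<i}h_{ij}p_j^\star+\sum_{j>i}h_{ij}P_j+n_i}{h_{i0}} .
$$

This is the upper bound $\overline{PB}{}_1^s$ of [1]. It is also the power of a superposition code with rates $R_i$, in which the fractions are the noise levels. To extend this observation, define for positive $\nu=(\nu_1,\dots,\nu_N)$

$$
W(\nu)=\min_{q\ge0}\Big\{\sum_i\nu_iq_i:\ \sum_{i\in S}R_i\le\log\det\Big(I+\sum_{i\in S}q_iu_iu_i^H\Big)\ \text{ for all }S\subseteq\mathcal N\Big\}.\tag{2}
$$

Consider the complex Gaussian broadcast channel with channel vectors $u_i$ and noise variances $\nu_i$. Its capacity region is the dirty-paper region [12], which equals the region of the dual multiple-access channel with the same total power [10], [11]. Therefore $W(\nu)$ is the least transmit power that supports the rates $R_1,\dots,R_N$, in nats. Our proofs use only formula (2).

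**Theorem 2.** *Let $\kappa=\max_ib_i(\mathbf P)/b_i(\mathbf p^\star)$, so that $\kappa\le\max_ir_i$. Then*

$$
W(b(\mathbf p^\star))\le PB^{\rm reg}\le W(b(\mathbf P))\le\kappa\,W(b(\mathbf p^\star)).
$$

*Some ladder with at most $2N-1$ steps has cost at most $W(b(\mathbf P))$. If $h_{ij}=0$ for all distinct $i,j\in\mathcal N$, all four quantities are equal.*

*Proof:* See Appendix C. ∎

In words, making a user halve its power costs as much as sending it one bit per channel use, up to the factor $\kappa$. The bound on $\kappa$ depends on neither $N$ nor $M$, although the budget itself can be exponential.

**Corollary 1.** *Always $PB^{\rm reg}\ge M\underline b\,(e^{R_\Sigma/M}-1)$. For channels in general position,*

$$
PB^{\rm reg}\le\frac{N\bar b}{M\sigma}\big(e^{\max\{R_\Sigma/M,\,R_{\max}\}}-1\big).
$$

*Proof:* See Appendix C. ∎

### B. Fast Convergence

Let $d=\sum_i(1-1/r_i)$ be the relative distance from $\mathbf P$ to $\mathbf p^\star$, as defined in [1].

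**Theorem 3.** *The infimum of the budgets of regular rules that enforce the target in one round is*

$$
\inf\Big\{\sum_i\operatorname{tr}Q_i:\ Q_i\succeq0,\ \ \frac{Q_i[i]}{b_i(\mathbf P)+\sum_{j\ne i}Q_j[i]}\ge r_i-1\ \text{ for all }i\Big\}.\tag{3}
$$

*Whatever its budget, a regular rule can enforce the target in $L$ rounds only if $d<LM$.*

*Proof:* See Appendix D. ∎

Problem (3) is the downlink beamforming problem for the same rates, with interference treated as noise. Its feasibility region is described in [14]. For $M=1$ it is feasible exactly when $d<1$, and its value is then $(1-d)^{-1}\sum_i(1-1/r_i)b_i(\mathbf P)$. These are the fast-convergence condition and the budget $\widetilde{PB}{}_1^s$ of [1].

## V. Analysis of General Admissible Rules

A rule that is not regular may redirect all its power whenever one user changes its action. For example, it may place a null on a user as soon as that user complies. The next theorem limits what any such scheme can gain in a given number of rounds.

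**Theorem 4.** *Suppose that the channels are in general position, and let $\eta=\sigma^{2(M^2-1)}\underline b/(2N\bar b)$. For every $L\ge1$,*

$$
PB^{(L)}\ge M\underline b\,\Big(\eta^L\,e^{R_\Sigma-L(M-1)R_{\max}}-1\Big).
$$

*Proof:* See Appendix E. ∎

The device may move its nulls at each of exponentially many profiles, but it saves only $M-1$ users' worth of back-off per round. The geometric loss $\eta$ is incurred once per round and not once per user. This makes the bound informative even for a small back-off factor.

**Corollary 2.** *Fix $M$ and $r>1$. Consider networks with $N\to\infty$ and $\mathbf p^\star=\mathbf P/r$, in which $1/\sigma$, $\bar b$ and $1/\underline b$ are bounded by a polynomial in $N$. Then*

$$
PB^{\rm reg}=r^{N/M+O(\log N)},\qquad PB^{(L)}=r^{N-o(N)}\quad\text{whenever }L=o(N/\log N).
$$

*The condition on $\sigma$ holds with probability tending to one if the $u_i$ are independent and uniformly distributed, as under i.i.d. Rayleigh fading.*

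*Proof:* See Appendix E. ∎

In such networks, a second antenna reduces the budget for a unique NE under regular rules to roughly its square root. Yet with $o(N/\log N)$ rounds, no admissible rule obtains any improvement in the exponential growth rate from a fixed number of antennas.

We now show that the exponent in Theorem 4 is sharp for $L\le N/M$ and close to sharp for all $L$. Write $x^+=\max\{x,0\}$.

**Theorem 5.** *Fix $L$ and a network with channels in general position. Let $\mathbf p^\star=\mathbf P/r$ and $r\to\infty$. With constants that depend on the network and on $L$:*

1. *$PB^{\rm reg}=\Theta(r^{N/M})$.*
2. *If $L\le N/M$, then $PB^{(L)}=\Theta(r^{N-L(M-1)})$.*
3. *For every $L$, with $E=(N-L(M-1))^+$, we have $PB^{(L)}=\Omega(r^E)$ and $PB^{(L)}=O(r^{E+2M+4\sqrt N})$.*

*Proof:* See Appendix F. ∎

When $M$ divides $N$, the exponent in part 2 meets the broadcast exponent $N/M$ exactly at $L=N/M$. Within that many rounds, no admissible rule beats the broadcast exponent.

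With more rounds it can be beaten. For $M\ge2$ and $L\ge N/(M-1)$, part 3 gives an exponent of at most $2M+4\sqrt N$, which is below $N/M$ for fixed $M$ and large $N$. Hence regularity cannot be dropped from Theorem 2.

## VI. Implementation Issues

The rule behind Theorem 2 is obtained by solving the convex program (2), forming a ladder, and running recursion (1). It uses at most $2N-1$ fixed beams, each with a power that is a clipped linear function of one user's power. As in [1], the designer need not know how the users value their SINRs. It must, however, know the directions $u_i$.

The rules behind parts 2 and 3 of Theorem 5 serve to establish exponents. They use exact nulls, and our bound on their constants is exponential in $NL$. Table II illustrates the trade-off.

**Table II. Exponent of $r$ in the minimum budget for $N=12$, from Theorem 5.**

| | $PB^{(1)}$ | $PB^{(2)}$ | $PB^{(3)}$ | $PB^{\rm reg}$ |
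|---|---|---|---|---|
| $M=1$ | 12 | 12 | 12 | 12 |
| $M=2$ | 11 | 10 | 9 | 6 |
| $M=4$ | 9 | 6 | 3 | 3 |

## VII. Conclusion

We studied the power budget of a multi-antenna intervention device. For regular rules, strong sustainment corresponds to broadcast capacity up to the factor $\kappa$, and one-round enforcement corresponds exactly to linear beamforming. For admissible rules, channels in general position and a large common back-off, the exponent of the budget is $N-L(M-1)$ when $L\le N/M$. The exact exponent for larger $L$ remains open, as do the effects of imperfect channel knowledge and of rewarding powers below the target.

## Appendix A: Proof of Lemma 1

Suppose that $X^{\ell-1}$ is nonempty and compact. By continuity, the dominated powers form a relatively open set, so $X_i^\ell$ is compact. It contains a best response, so it is nonempty. Domination against a set implies domination against its subsets, which gives nestedness by induction.

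Let $x'$ dominate $x$. The powers that do at least as well as $x'$ against all of $X_{-i}^{\ell-1}$ form a compact set. Choose one that maximizes the SINR against a fixed member of $X_{-i}^{\ell-1}$. It dominates $x$ and is itself undominated. ∎

## Appendix B: Proof of Theorem 1

For $D\succ0$ and $Q\succeq0$, the Cauchy–Schwarz inequality gives

$$
Q[i]\le D^{-1}[i]\,\operatorname{tr}(DQ),\tag{4}
$$

with equality if $Q$ is a multiple of $D^{-1}u_iu_i^HD^{-1}$. The next lemma is a form of uplink–downlink duality [10], [11].

**Lemma 2.** *Let users $i_k$ and numbers $\beta_k,\nu_k>0$ be given for $k=1,\dots,T$, and define $y_k$ by (1). The minimum of $\sum_k\operatorname{tr}Q_k$ over matrices $Q_k\succeq0$ satisfying*

$$
Q_k[i_k]\ge\beta_k\Big(\nu_k+\sum_{j<k}Q_j[i_k]\Big)\quad\text{for all }k\tag{5}
$$

*equals $\sum_ky_k\nu_k$. In particular, this sum is nondecreasing in each $\beta_k$ and $\nu_k$.*

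*Proof:* Since $D_k=I+\sum_{l>k}y_lu_{i_l}u_{i_l}^H$,

$$
\sum_k\operatorname{tr}Q_k=\sum_k\Big(\operatorname{tr}(D_kQ_k)-y_k\sum_{j<k}Q_j[i_k]\Big).
$$

By (4), $\operatorname{tr}(D_kQ_k)\ge(y_k/\beta_k)Q_k[i_k]$. By (5), the $k$th summand is then at least $y_k\nu_k$. For equality, take $Q_k$ proportional to $D_k^{-1}u_{i_k}u_{i_k}^HD_k^{-1}$, and choose the scales for $k=1,2,\dots$ in turn to make (5) tight. ∎

*Achievability.* Given a ladder, take optimal matrices in Lemma 2 with $\nu_k=b_{i_k}(\mathbf p^k)$. Multiply them all by $1+\epsilon$, which makes (5) strict. Define

$$
F(\mathbf p)=\sum_k\theta_k(p_{i_k})\,Q_k,
$$

where $\theta_k$ is $0$ up to $p_{i_k}^{k-1}$, is $1$ from $p_{i_k}^k$ on, and is affine in between. This rule is regular, and its budget is $1+\epsilon$ times the cost.

Suppose that all surviving profiles are at most $\mathbf p^k$, and let $i=i_k$. The terms with index above $k$ then vanish. Against any surviving $\mathbf p_{-i}$, the denominator $F[i]+b_i$ at the power $p_i^{k-1}$ is some number $z\le\nu_k+\sum_{j<k}Q_j[i]$. At the power $(1+\theta\beta_k)p_i^{k-1}$, with $0<\theta\le1$, the denominator is

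$$
z+\theta Q_k[i]>(1+\theta\beta_k)z .
$$

So $p_i^{k-1}$ dominates every power in $(p_i^{k-1},p_i^k]$, and after one more round all surviving profiles are at most $\mathbf p^{k-1}$. Powers below the target disappear in the first round. Hence $X^T=\{\mathbf p^\star\}$.

*Converse.* Let $F$ be regular. On $\mathcal B$, the ratio of user $i$'s SINR at $x'$ to its SINR at $x\le x'$ is

$$
\frac{x'}{x}\left(1+\frac{F(x',\mathbf p_{-i})[i]-F(x,\mathbf p_{-i})[i]}{F(x,\mathbf p_{-i})[i]+b_i(\mathbf p)}\right)^{-1}.
$$

By regularity this is nondecreasing in $\mathbf p_{-i}$. All best responses lie in $[p_i^\star,P_i]$, so the largest best response is nondecreasing in $\mathbf p_{-i}$ on $\mathcal B$.

Now suppose that $F$ strongly sustains the target. As in [9], start at $\mathbf P$ and let the users switch cyclically to their largest best responses. The profiles are nonincreasing. By continuity their limit is a NE, so it is $\mathbf p^\star$.

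Stop at a profile $\hat{\mathbf p}$ near $\mathbf p^\star$, discard idle updates, and read the sequence backward. This gives steps $\mathbf p^{k-1}\to\mathbf p^k$ leading from $\hat{\mathbf p}$ to $\mathbf P$. Put $Q_k=F(\mathbf p^k)-F(\mathbf p^{k-1})\succeq0$. User $i_k$ weakly prefers the lower power, so

$$
Q_k[i_k]\ge\beta_k\big(F(\mathbf p^{k-1})[i_k]+b_{i_k}(\mathbf p^k)\big).
$$

Since $F(\mathbf p^{k-1})\succeq\sum_{j<k}Q_j$, condition (5) holds. By Lemma 2, these steps cost at most $\operatorname{tr}F(\mathbf P)$. In particular, their $y_k$ sum to at most $\operatorname{tr}F(\mathbf P)/\underline b$, so their matrices $D_k$ are bounded independently of $\hat{\mathbf p}$.

Complete the ladder with at most $N$ initial steps from $\mathbf p^\star$ to $\hat{\mathbf p}$. Recursion (1) runs backward, so the existing $y_k$ do not change. For the new steps, $y_k\le\beta_k\|D_k\|$ and $\|D_{k-1}\|\le(1+\beta_k)\|D_k\|$. Their cost therefore tends to zero as $\hat{\mathbf p}\to\mathbf p^\star$. ∎

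## Appendix C: Proofs of Theorem 2 and Corollary 1

*Lower bound.* Given a ladder, put $q_i=\sum_{k:i_k=i}y_k$. For $S\subseteq\mathcal N$, let

$$
D_k^S=I+\sum_{l>k,\ i_l\in S}y_lu_{i_l}u_{i_l}^H\preceq D_k .
$$

If $i_k\in S$, then

$$
1+\beta_k\le1+y_k(D_k^S)^{-1}[i_k]=\det D_{k-1}^S/\det D_k^S .
$$

Multiplying over these $k$ shows that $q$ is feasible in (2). So the cost is at least $\sum_iq_ib_i(\mathbf p^\star)\ge W(b(\mathbf p^\star))$, and Theorem 1 applies.

*Upper bound.* We use the rate-splitting idea of Rimoldi and Urbanke [13] in the following form.

**Lemma 3.** *Let $\phi$ be continuous on a box $[a,c]\subset\mathbb R^n$. Let $a^S$ agree with $c$ on $S$ and with $a$ elsewhere. Suppose that $\sum_{i\in S}x_i\le\phi(a^S)-\phi(a)$ for all $S$, with equality for the full set. Then there is a nondecreasing path from $a$ to $c$, made of at most $2n-1$ axis-parallel segments, along which the increments of $\phi$ in direction $i$ sum to $x_i$ for each $i$.*

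*Proof:* The case $n=1$ is immediate. For $n\ge2$, increase $a_1$ continuously, deducting the increment of $\phi$ from $x_1$. The slack of every constraint with $1\in S$ is unchanged. Stop as soon as the constraint of some nonempty $S\not\ni1$ is tight. This happens by the time $a_1=c_1$, because at that point the slack of $\{2,\dots,n\}$ is minus the slack of $\{1\}$.

With the updated $a$ and $x$, the hypotheses hold on $[a,a^S]$ for the coordinates in $S$. They also hold on $[a^S,c]$ for the other coordinates, as one sees by subtracting the tight constraint from those of the supersets of $S$. By induction, we need at most $1+(2|S|-1)+(2(n-|S|)-1)=2n-1$ segments. ∎

Let $q$ attain $W(b(\mathbf P))$, and let $\phi(a)=\log\det(I+\sum_ia_iu_iu_i^H)$. The right side of the constraints in (2) is a monotone submodular function of $S$. The feasible rate vectors therefore form a polymatroid, and some feasible $R'\ge R$ makes the constraint for $\mathcal N$ tight.

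Apply Lemma 3 on $[0,q]$ with $x=R'$. Discard empty segments and number the others backward, as $T,\dots,1$. Suppose segment $k$ has direction $i_k$, length $y_k'$ and increment $\log(1+\beta_k')$. By the matrix determinant lemma, these numbers satisfy (1).

Define $\beta_k\le\beta_k'$ by $\log(1+\beta_k)=(R_{i_k}/R'_{i_k})\log(1+\beta_k')$. The pairs $(i_k,\beta_k)$ form a ladder with $T\le2N-1$. By the monotonicity in Lemma 2, its cost is at most $\sum_ky_k'b_{i_k}(\mathbf P)=W(b(\mathbf P))$.

The last inequality of the theorem holds because $W$ is monotone and homogeneous in $\nu$. Without mutual interference, $\kappa=1$. ∎

*Proof of Corollary 1.* By the arithmetic–geometric mean inequality, the constraint for $\mathcal N$ in (2) gives $R_\Sigma\le M\log(1+\sum_iq_i/M)$. This yields the lower bound.

In general position, $\sum_{i\in S}u_iu_i^H$ has $\min\{|S|,M\}$ eigenvalues of size at least $M\sigma$. For $|S|<M$ this follows by viewing the Gram matrix of $S$ as a principal submatrix of the Gram matrix of $M$ users. Hence $q_i=(e^{\max\{R_\Sigma/M,R_{\max}\}}-1)/(M\sigma)$ is feasible in (2), which yields the upper bound. ∎

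## Appendix D: Proof of Theorem 3

Let a regular $F$ enforce the target in $L$ rounds. Starting from $\mathbf P$, let all users switch simultaneously to their largest best responses. By the monotonicity shown in Appendix B, the profiles are nonincreasing. They reach $\mathbf p^\star$ within $L$ steps.

Consider a step from $\mathbf p$ to $\mathbf p'$, and put $Q_i=F(\mathbf p)-F(p_i',\mathbf p_{-i})\succeq0$. Telescoping and regularity give $\sum_iQ_i\preceq F(\mathbf p)-F(\mathbf p')\preceq F(\mathbf p)$. Since $p_i'$ is a best response,

$$
Q_i[i]\ge(1-p_i'/p_i)\big(F(\mathbf p)[i]+b_i(\mathbf p)\big).\tag{6}
$$

Let $A=F(\mathbf p)+\underline bI$. By (6) and by (4) with $D=A^{-1}$,

$$
\sum_i(1-p_i'/p_i)\le\sum_i\frac{Q_i[i]}{A[i]}\le\operatorname{tr}\big(A^{-1}F(\mathbf p)\big)<M .
$$

Sum over the $L$ steps and use $1-\prod_\ell t_\ell\le\sum_\ell(1-t_\ell)$ for $t_\ell\in[0,1]$. This gives $d<LM$.

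If $L=1$, then (6) and $\sum_jQ_j\preceq F(\mathbf P)$ show that the $Q_i$ are feasible in (3), with total trace at most the budget. Conversely, multiply feasible $Q_i$ by $1+\epsilon$ and take

$$
F(\mathbf p)=\sum_i\frac{(p_i-p_i^\star)^+}{P_i-p_i^\star}\,Q_i .
$$

At $p_i^\star$, user $i$'s denominator is at most $b_i(\mathbf P)+\sum_{j\ne i}Q_j[i]$, whatever the others do. The achievability calculation of Appendix B then shows that $p_i^\star$ is strictly dominant. ∎

## Appendix E: Proofs of Theorem 4 and Corollary 2

Let $\tau=\sigma^{M^2-1}$. The key step turns monotonicity in one direction per user into a bound on the trace.

**Lemma 4.** *Suppose that the channels are in general position, and let $V\subseteq\mathcal N$. Let matrices $A(S)\succeq0$, for $S\subseteq V$, satisfy $A(S\cup\{i\})[i]\ge A(S)[i]$ whenever $i\in V\setminus S$. Then some $S$ with $|V\setminus S|\le M-1$ has $\operatorname{tr}A(S)\ge\tau\operatorname{tr}A(\emptyset)$.*

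*Proof:* Regard the Hermitian matrices as a real Euclidean space of dimension $M^2$, with inner product $\operatorname{tr}(XY)$. Fix $\epsilon>0$ and a smooth nondecreasing function $\psi$ that equals $0$ on $(-\infty,1]$ and $1$ on $[1+\epsilon,\infty)$.

For Hermitian $\Theta$, let the random set $S_\Theta$ contain each $i\in V$ independently with probability $\psi(\Theta[i])$. Then $\bar A(\Theta)=\mathbb E\,A(S_\Theta)$ is a smooth vector field with positive semidefinite values. As in the Margulis–Russo formula, its derivative in direction $H$ is

$$
\sum_{i\in V}\psi'(\Theta[i])\,H[i]\,\Delta_i,\qquad\Delta_i=\mathbb E\big[A(S_\Theta\cup\{i\})-A(S_\Theta\setminus\{i\})\big].
$$

The linear map $H\mapsto H[i]\Delta_i$ has trace $\Delta_i[i]$, which is nonnegative by hypothesis. Hence $\operatorname{div}\bar A\ge0$.

Let $t=(1+\epsilon)/\sigma$. By the divergence theorem, the outward flux of $\bar A$ through the boundary of the convex body

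$$
\{\Theta\succeq0:\ 1\le\operatorname{tr}\Theta\le t\}
$$

is nonnegative. On the lateral boundary, the outer normal is negative semidefinite wherever it exists, because the cone is self-dual. The lateral flux is therefore at most zero. The top and bottom faces have outer normals $\pm I/\sqrt M$, and their areas are in the ratio $t^{M^2-1}$. Thus

$$
t^{M^2-1}\cdot(\text{mean of }\operatorname{tr}\bar A\text{ on the top})\ \ge\ (\text{mean of }\operatorname{tr}\bar A\text{ on the bottom}).
$$

On the bottom, $\Theta[i]\le1$ for all $i$, so $\bar A=A(\emptyset)$. On the top, the average of $\Theta[i]$ over any $M$ users is at least $\sigma t=1+\epsilon$. So at most $M-1$ users have $\Theta[i]<1+\epsilon$, and $|V\setminus S_\Theta|\le M-1$ almost surely. It follows that

$$
t^{M^2-1}\max_{|V\setminus S|\le M-1}\operatorname{tr}A(S)\ge\operatorname{tr}A(\emptyset).
$$

Let $\epsilon\to0$. ∎

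*Proof of Theorem 4.* Let an admissible $F$ enforce the target in $L$ rounds.

*Step 1: levels.* Set $s_i^L=P_i$. Given $s_i^\ell\in X_i^{L-\ell}$, use Lemma 1 to choose $s_i^{\ell-1}\in X_i^{L-\ell+1}$ that either equals $s_i^\ell$ or dominates it against $X_{-i}^{L-\ell}$. Call $s_i^\ell$ *level $\ell$* of user $i$. Then $s_i^0=p_i^\star$, and all levels lie in $[p_i^\star,P_i]$ by admissibility. They need not increase with $\ell$. By nestedness, user $i$ weakly prefers level $\ell-1$ to level $\ell$ whenever all the others use levels with index at most $\ell$.

*Step 2: the induction.* For $\mathbf p\in\mathcal B$, put

$$
\pi(\mathbf p)=\prod_i\frac{p_i}{p_i^\star},\qquad A(\mathbf p)=\frac{F(\mathbf p)+\underline bI}{\pi(\mathbf p)}.
$$

Starting from $V_0=\mathcal N$ and $\mathbf p^0=\mathbf p^\star$, we construct sets $V_\ell\subseteq V_{\ell-1}$ and profiles $\mathbf p^\ell$. In $\mathbf p^\ell$, the users of $V_\ell$ are at level $\ell$ and the others are at levels of smaller index. We require

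$$
|V_{\ell-1}\setminus V_\ell|\le M-1,\qquad\operatorname{tr}A(\mathbf p^\ell)\ge\eta\operatorname{tr}A(\mathbf p^{\ell-1}).\tag{7}
$$

For $S\subseteq V=V_{\ell-1}$, let $\mathbf p(S)$ be $\mathbf p^{\ell-1}$ with the users of $S$ moved to level $\ell$. Write $F(S)$, $A(S)$ and $\pi(S)$ for the values at $\mathbf p(S)$, and let $\rho_i=s_i^\ell/s_i^{\ell-1}$. For $i\in V\setminus S$, Step 1 gives

$$
F(S\cup\{i\})[i]+b_i\ge\rho_i\big(F(S)[i]+b_i\big),
$$

where $b_i=b_i(\mathbf p(S))\in[\underline b,\bar b]$. Equivalently,

$$
A(S\cup\{i\})[i]-A(S)[i]\ge\frac{(\rho_i-1)(b_i-\underline b)}{\pi(S\cup\{i\})}.\tag{8}
$$

Let $U=\{i\in V:\rho_i<1\}$, which minimizes $\pi(S)$ over $S\subseteq V$. Put $\delta=\bar b/\pi(U)$ and $a=\operatorname{tr}A(\emptyset)$. The right side of (8) is always at least $-\delta$, and it is nonnegative for $i\notin U$. There are two cases.

- If $NM\delta\le\tau a/2$, apply Lemma 4 to the matrices $A(S)+\delta|S|I$. It gives a set $S$ with $\operatorname{tr}A(S)\ge\tau a-NM\delta\ge\tau a/2\ge\eta a$. Take $V_\ell=S$.
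- Otherwise, $\operatorname{tr}A(U)\ge M\underline b/\pi(U)=M\delta\underline b/\bar b>\tau a\underline b/(2N\bar b)$. Apply Lemma 4 to the matrices $A(U\cup S)$ with $S\subseteq V\setminus U$. It gives a set $S$ with $\operatorname{tr}A(U\cup S)\ge\tau\operatorname{tr}A(U)\ge\eta a$. Take $V_\ell=U\cup S$.

In both cases, (7) holds with $\mathbf p^\ell=\mathbf p(V_\ell)$.

*Step 3: conclusion.* We have $\operatorname{tr}A(\mathbf p^0)=M\underline b$. In $\mathbf p^L$, all but at most $L(M-1)$ users transmit at maximum power, and nobody is below the target. Therefore

$$
\operatorname{tr}F(\mathbf p^L)+M\underline b\ \ge\ M\underline b\,\eta^L\pi(\mathbf p^L)\ \ge\ M\underline b\,\eta^Le^{R_\Sigma-L(M-1)R_{\max}}.\qquad∎
$$

*Proof of Corollary 2.* The estimate for $PB^{\rm reg}$ follows from Corollary 1. The lower bound on $PB^{(L)}$ follows from Theorem 4, since $\log(1/\eta)=O(\log N)$.

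For the upper bound, take $c>\bar b$ and $F(\mathbf p)=c\big(\prod_i\max\{1,p_i/p_i^\star\}-1\big)I$. On $[p_i^\star,P_i]$, user $i$'s denominator is affine in $p_i$ with negative intercept $b_i-c$, so its SINR is strictly decreasing. Hence $PB^{(L)}\le PB^{(1)}\le M\bar b\,r^N$.

For random directions, assume $M\ge2$, since $\sigma=1$ when $M=1$. The squared distance from $u_j$ to the span of $M-1$ other directions is at most $x$ with probability $1-(1-x)^{M-1}\le Mx$. There are at most $N^M$ such distances. So with probability at least $1-M/N$, all their squares exceed $N^{-M-1}$. The diagonal entries of the inverse of a Gram matrix are the reciprocals of these squares. Bounding its largest eigenvalue by its trace gives $\sigma\ge M^{-2}N^{-M-1}$. ∎

## Appendix F: Proof of Theorem 5

Here $\bar b$ is fixed and $\underline b\ge\min_in_i/h_{i0}>0$ for all $r$. Part 1 follows from Corollary 1. The lower bounds in parts 2 and 3 follow from Theorem 4 when the exponent is positive. When it is zero, note that deterring a single deviation to $P_i$ already requires a budget of $(r-1)\underline b$. It remains to construct rules. Let $m=M-1$ and $r\ge2^L$.

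*Step 1: schedules and runs.* A *schedule* consists of weights $\omega_{i\ell}\ge0$ with $\sum_{\ell=1}^L\omega_{i\ell}=1$ for each $i$, together with a priority order on the users for each $\ell$. Define levels by $s_i^0=p_i^\star$ and

$$
\rho_{i\ell}\triangleq s_i^\ell/s_i^{\ell-1}=2\,(r/2^L)^{\omega_{i\ell}} .
$$

Then $s_i^L=P_i$ and $2\le\rho_{i\ell}\le2r^{\omega_{i\ell}}$.

A *state* is a vector $v\in\{0,\dots,L\}^N$, and its *height* is $\max_iv_i$. A *move* $v\to v'$ raises one user $i$ from $\ell-1$ to $\ell$, where $\ell$ is the height of $v'$. Its weight is $\omega_{i\ell}$.

For a state of height $\ell\ge1$, let $Z(v)$ consist of the first $m$ users, in the $\ell$th priority order, among those at level $\ell-1$. If there are fewer than $m$, take them all. Put $Z(0)=\emptyset$. These are the users on which the device will place nulls.

A move of user $i$ from $v$ is *shielded* if $i\in Z(v)$. A *run* is a sequence of consecutive moves in which no move after the first is shielded. Let $\mu(v)$ be the largest total weight of a run ending at $v$, with $\mu(0)=0$, and let $\mu^*=\max_v\mu(v)$.

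*Step 2: every schedule gives $PB^{(L)}=O(r^{\mu^*})$.* Let $\Pi(v)$ be the projection onto the orthogonal complement of $\{u_j:j\in Z(v)\}$. For $i\notin Z(v)$, the number $\Pi(v)[i]$ is the squared distance from $u_i$ to the span of at most $M-1$ other directions. It is therefore at least $M\sigma\ge\sigma$. With $C=4/\sigma$ and $|v|=\sum_iv_i$, set

$$
Q(0)=0,\qquad Q(v)=\bar b\,C^{|v|}r^{\mu(v)}\,\Pi(v)\quad(v\ne0).
$$

Consider a move $v\to v'$ of user $i$ to level $\ell$. If it is shielded, then $Q(v)[i]=0$ and $\mu(v')\ge\omega_{i\ell}$. If it is not, then $\mu(v')\ge\mu(v)+\omega_{i\ell}$. Since $i\notin Z(v')$, in both cases

$$
\rho_{i\ell}\big(Q(v)[i]+\bar b\big)\le4\bar b\,C^{|v|}r^{\mu(v')}\le Q(v')[i].\tag{9}
$$

Define $F(\mathbf p)=\mathbb E\,Q(v)$, where the coordinates of $v$ are chosen independently as follows. If $p_i\le p_i^\star$, then $v_i=0$. If $p_i=(1-\theta)s_i^{\ell-1}+\theta s_i^\ell$ with $\theta\in[0,1]$, then $v_i=\ell$ with probability $\theta$ and $v_i=\ell-1$ otherwise. This rule is admissible, and its budget is at most $M\bar b\,C^{NL}r^{\mu^*}$.

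Suppose that $p_j\le s_j^\ell$ for all $j\ne i$. On $[s_i^{\ell-1},s_i^\ell]$, the function

$$
x\mapsto F(x,\mathbf p_{-i})[i]+b_i(\mathbf p)-\frac{x}{s_i^{\ell-1}}\Big(F(s_i^{\ell-1},\mathbf p_{-i})[i]+b_i(\mathbf p)\Big)
$$

is affine and vanishes at the left end. Averaging (9) shows that it is positive at the right end. So $s_i^{\ell-1}$ strictly dominates every power in $(s_i^{\ell-1},s_i^\ell]$. Each round thus removes one level for all users, and $F$ enforces the target in $L$ rounds.

*Step 3: counting moves.* The height never decreases along a run, so its moves to level $\ell$ are consecutive. Call them *stage $\ell$*. After the first move of a stage, only users outside $Z$ move. Hence $Z$ stays fixed for the rest of that stage, and its members do not move in it.

Let $G$ be an initial segment of the $\ell$th priority order. Suppose that $k$ of its members are at level $\ell-1$ just before stage $\ell$. If the first mover belongs to $G$, at most $1+(k-1-m)^+$ members of $G$ move in that stage. Otherwise at most $(k-m)^+$ do. In either case,

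$$
\text{at most }\max\{1,k-m\}\text{ members of }G\text{ move in stage }\ell.\tag{10}
$$

*Step 4: part 2.* Partition the users into groups $G_1,\dots,G_L$, each of size at least $M$. For $i\in G_\ell$, put $\omega_{i\ell}=1$. Place $G_\ell$ first in the $\ell$th order. By (10), stage $\ell$ has weight at most $|G_\ell|-m$. Hence $\mu^*\le N-Lm$.

*Step 5: part 3.* Since $PB^{(L)}$ is nonincreasing in $L$, the case $M=1$ follows from part 2 with $L=1$. For the same reason, when $m\ge1$ we may assume $L\le\lceil N/m\rceil$, so that $mL\le2N$.

Let $w=\lceil\sqrt{L/(2m)}\rceil\le L$. Choose disjoint groups $G_1,\dots,G_{L-w+1}$, each of size at most $m$, that cover as many users as possible. Put $G_t=\emptyset$ for other $t$. At most $(N-mL)^++mw$ users are left over, and their weights may be chosen arbitrarily. For $i\in G_t$, put $\omega_{i\ell}=1/w$ for $t\le\ell<t+w$. Let the $\ell$th order begin with $G_\ell,G_{\ell-1},\dots,G_1$.

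Take a run whose first stage is $\ell_0$. For $\ell\ge\ell_0$, the set $H_\ell=\bigcup_{\ell_0<t\le\ell}G_t$ is an initial segment of the $\ell$th order, and $H_{\ell_0}=\emptyset$. We claim that at most one member of $H_\ell$ reaches level $\ell$. Suppose this holds for $\ell-1$. Then at most $m+1$ members of $H_\ell$ are at level $\ell-1$ before stage $\ell$, and none is yet at level $\ell$. So (10) gives the claim for $\ell$.

The weight of the run now splits into four contributions:

- Groups with $t>\ell_0$ contribute at most $1/w$ per stage, by the claim and because $G_t$ has zero weight before stage $t$.
- Groups with $\ell_0-w<t\le\ell_0$ contribute at most $mw$ in total.
- Groups with $t\le\ell_0-w$ contribute nothing.
- Each leftover user contributes at most $1$.

Therefore

$$
\mu^*\le(N-mL)^++2mw+\frac Lw\le(N-mL)^++2m+2\sqrt{2mL}\le E+2M+4\sqrt N.\qquad∎
$$
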